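# Universal and Well-Conditioned Features in $L$-Layer Neural Networks under $\mu$P

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Yang, Zhao and Gu (2025) showed that an infinitely wide multilayer perceptron trained under the Maximal Update parametrization ($\mu$P) keeps its features linearly independent on the training set. Their theorem requires a special class of $C^2$ activations and inputs in general position, and it gives no lower bound on the least eigenvalue of the feature Gram matrix. We strengthen it in two ways. First, for every non-affine, Lipschitz, piecewise $C^1$ activation, including ReLU, affine independence in the first layer at initialization implies affine independence in every layer at every time. This holds for arbitrary step sizes and mini-batches, and on compact sets of inputs, so the trained features are universal approximators. Second, for analytic activations we bound the least eigenvalue from below, uniformly in the width and as the step size tends to zero. The bound holds for finite networks whose weights lie in any fixed bounded region, without injected noise.

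## 1 Introduction

In the kernel regime, the features of a wide network barely move, so their properties during training can be read off at initialization. Under $\mu$P, every hidden layer moves by an amount of order one (Yang and Hu, 2021). A displacement of this size is enough to make the features linearly dependent, so any guarantee against collapse must come from the dynamics.

Chen et al. (2025) gave such a guarantee at infinite width. They assume that the activation is twice differentiable, that it and its derivative have countable level sets, and that it has a non-cancellation property called GOOD. They also exclude zero and repeated inner products between inputs. ReLU is left open. Their argument is qualitative, and it allows the least eigenvalue to vanish as the step size decreases with the total training time fixed. This suggests the following question.

> *Exactly when does training under $\mu$P preserve feature richness, and how much richness is preserved?*

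Our contributions are as follows.

- **An exact condition.** With at least two hidden layers, features stay affinely independent throughout training if and only if the first-layer features start that way (Theorem 4.4). The result covers ReLU, orthogonal inputs, unseen inputs and continua of inputs. Its proof also shows that the infinite-width limit exists for ReLU networks on such inputs.
- **A quantitative bound at finite width.** For analytic activations and bounded weights, the least eigenvalue after $t$ steps of size $\eta$ is at least $\exp(-C(1+\eta t)^2)$, provided $\eta^2t\le 1/C$ (Theorem 4.7). Neither $C$ nor the required width depends on $\eta$ or $t$.
- **Uniformity in the step size and in time.** For tanh and sigmoid at infinite width, we obtain an unconditional bound that depends on the schedule only through $\eta t$ (Corollary 4.8). Under gradient flow, bounded weights and bounded accumulated error imply richness for all time and exponential convergence (Corollary 4.9).

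We do not prove that the loss always tends to zero. As in Chen et al., the convergence statements are conditional.

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\rm nuc}$ for the nuclear norm. The Gram matrix of random variables $U_p$ is $(\mathbb E\,U_pU_q)_{p,q}$. Random variables are *affinely independent* if no nontrivial linear combination of them is almost surely (a.s.) constant. The letter $\nu$ denotes a finite signed Borel measure.

## 2 Related Work

**Neural Tangent Kernel Parametrization.** Positive definiteness of the kernels at initialization is known for non-polynomial activations (Jacot et al., 2018; Du et al., 2019; Carvalho et al., 2024). Convergence proofs in this regime transfer it to later times by keeping the weights near their initial values. Tsipory et al. (2026) avoid that restriction for Langevin dynamics by combining an exponentially small failure probability at initialization with a change of measure. Theorem 4.7 follows the same plan. Since there is no injected noise or Gibbs measure here, our change of measure comes from a Jacobian estimate.

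**Mean Field Analysis.** Chizat and Bach (2018) proved conditional global convergence for two-layer networks. Pham and Nguyen (2021) treated three layers by showing that universal approximation persists at every finite time. Pham and Nguyen (2020) reached arbitrary depth with specially correlated initializations. Those models average hidden layers with a factor $1/n$. Theorem 4.4 establishes persistent universality for the independent Gaussian weights of $\mu$P.

**Tensor Programs.** The limit of $\mu$P training was derived by Yang and Hu (2021), building on Yang (2020), for activations with a pseudo-Lipschitz derivative. Altrock and Dereich (2026) construct the limiting fields on the whole input domain under the same kind of regularity. Bergna et al. (2026) handle ReLU by assuming that the pre-activations have no asymptotic atom at zero. We prove this absence of atoms in our setting. The closest work is Chen et al. (2025), from which we take the idea of exposing fresh Gaussian randomness in an induction over forward and backward passes.

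| Result | Activation | Inputs | Width | Conclusion |
|---|---|---|---|---|
| Chen et al. | $C^2$, GOOD | generic training set | infinite | independence |
| Theorem 4.4 | piecewise $C^1$, non-affine | compact set, necessary condition | infinite | independence, universality |
| Theorem 4.7 | analytic, non-affine | training set, same condition | $n\ge C$ | eigenvalue bound |

## 3 Preliminaries

The network has $L\ge2$ hidden layers of width $n$:
$$
h^1=W^1\xi,\qquad x^l=\phi(h^l),\qquad h^{l+1}=W^{l+1}x^l,\qquad f(\xi)=\langle a,x^L\rangle/n .
$$
All initial entries are independent. Those of $W^1_0\in\mathbb R^{n\times d}$ and $a_0$ are $N(0,1)$, and those of $W_0^2,\dots,W_0^L$ are $N(0,1/n)$. The backward vectors are
$$
dx^L=a,\qquad dh^l=dx^l\odot\phi'(h^l),\qquad dx^{l-1}=W^{l\top}dh^l .
$$

The training inputs $S=\{\xi_1,\dots,\xi_m\}$ are distinct and have labels $y_i$. The loss $\mathcal L(\cdot,y)$ is $C^1$. Step sizes $\eta_t\geq 0$ and batches $\mathcal B_t\subseteq[m]$ are fixed in advance; independent random batches are covered by conditioning. A subscript $(t,i)$ means evaluation at time $t$ on $\xi_i$. With error signals $\chi_{t,i}=\mathcal L'(f_t(\xi_i),y_i)\mathbf 1\{i\in\mathcal B_t\}$, stochastic gradient descent (SGD) under $\mu$P is
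$$
\begin{aligned}
W^1_{t+1}&=W^1_t-\eta_t\sum_i\chi_{t,i}\,dh^1_{t,i}\,\xi_i^\top,\\
W^l_{t+1}&=W^l_t-\frac{\eta_t}{n}\sum_i\chi_{t,i}\,dh^l_{t,i}\,(x^{l-1}_{t,i})^\top\qquad(2\le l\le L),\\
a_{t+1}&=a_t-\eta_t\sum_i\chi_{t,i}\,x^L_{t,i}.
\end{aligned}\tag{1}
$$

**Hidden states as random variables.** At infinite width, a vector $v$ is represented by a random variable $Z^v$ describing a typical coordinate. We abbreviate $Z^h,Z^x,Z^{dx},Z^{dh},Z^a$ to $H,X,Y,D,A$, and write $w\in\mathbb R^d$ for a typical row of $W^1$.

**Definition 3.1 (Infinite-width dynamics).** Let $\mathring\chi_{t,i}$ be the error signal computed from $\mathring f_t(\xi)=\mathbb E[A_tX^L_t(\xi)]$, and put $c_{t,i}=\eta_t\mathring\chi_{t,i}$. The *active samples* and the *past active passes* are
$$
I_t=\{i:c_{t,i}\neq0\},\qquad P_t=\{(s,i):s<t,\ i\in I_s\}.
$$

*Forward pass.* We have $X^l_t(\xi)=\phi(H^l_t(\xi))$, where
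$$
H^1_t(\xi)=\langle w_t,\xi\rangle,\qquad w_t=w_0-\sum_{(s,i)\in P_t}c_{s,i}D^1_{s,i}\xi_i,
$$
$$
H^l_t(\xi)=\widehat H^l_t(\xi)+\sum_{p\in P_t}\alpha^l_{t;p}(\xi)D^l_p\qquad(l\ge2).\tag{2}
$$

*Backward pass.* Put $A_t=A_0-\sum_{p\in P_t}c_pX^L_p$. For $i\in I_t$, we have $D^l_{t,i}=Y^l_{t,i}\phi'(H^l_{t,i})$, where
$$
Y^L_{t,i}=A_t,\qquad Y^l_{t,i}=\widehat Y^l_{t,i}+\sum_{p\in P_{t+1}}\beta^l_{t,i;p}X^l_p\quad(l<L).\tag{3}
$$

Here $w_0$ and $A_0$ are standard Gaussian. The families $\widehat H^l$ and $\widehat Y^l$ are centered Gaussian, with covariances given by the Gram matrices of $X^{l-1}$ and $D^{l+1}$, respectively. These families, $w_0$ and $A_0$ are mutually independent. The coefficients $\alpha,\beta$ are deterministic and are given in Appendix A.

This is the recursion of Yang and Hu (2021), with the backward passes that do not affect the weights omitted.

## 4 Main Results

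We begin with the assumptions on the activation and the inputs.

**Assumption 4.1.** The function $\phi$ is Lipschitz, is not affine, and is $C^1$ outside a finite set. On that set, $\phi'$ is assigned arbitrary fixed values.

**Assumption 4.2.** The set $\mathcal X\subset\mathbb R^d$ is compact and contains $S$. For every $\nu\neq0$ on $\mathcal X$, the function
$$
\Psi_\nu(w)=\int_{\mathcal X}\phi(\langle w,\xi\rangle)\,d\nu(\xi)
$$
is not constant.

For finite $\mathcal X$, this says exactly that the first-layer features are affinely independent at initialization.

**Remark 4.3.** Assumption 4.1 admits ReLU, leaky ReLU, hard tanh, ELU, and every activation allowed by Chen et al. Appendix D shows that Assumption 4.2 then holds in each of these cases:

1. $\mathcal X$ is finite, and its points are nonzero and pairwise non-parallel.
2. $\mathcal X$ is any compact set on which the last coordinate equals $1$. This is a first layer with a bias.
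3. $\phi$ is GOOD and $\mathcal X=S$ consists of nonzero points with $\xi_i\ne\pm\xi_j$ for $i\neq j$. The inner-product condition of Chen et al. implies this when $m\ge3$.

**Theorem 4.4.** Under Assumptions 4.1 and 4.2, the following hold for all step sizes and batches, every time $t$, and every layer $l\in[L]$.

1. If
$$
\sum_{p\in P_t}\lambda_pX^l_p+\int_{\mathcal X}X^l_t(\xi)\,d\nu(\xi)\tag{4}
$$
is a.s. constant, then $\lambda=0$ and $\nu=0$. In particular, the post-activation features are linearly independent, and the readouts $\xi\mapsto\mathbb E[UX^l_t(\xi)]$, $U\in L^2$, are dense in $C(\mathcal X)$.
2. For $l\ge2$, the law of the random function $H^l_t$ has full support in $C(\mathcal X)$. In particular, the pre-activation features are linearly independent. The law of $w_t$ has full support in $\mathbb R^d$.
3. For $\xi,\zeta\in\mathcal X$, almost surely as $n\to\infty$,
$$
f_t(\xi)\to\mathring f_t(\xi),\qquad \langle x^l_t(\xi),x^l_t(\zeta)\rangle/n\to\mathring K^l_t(\xi,\zeta):=\mathbb E[X^l_t(\xi)X^l_t(\zeta)].
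$$

Part 1 also expresses feature learning: the current features lie outside the span of all features used in earlier updates. For ReLU, part 2 shows that in layers $l\geq2$ every activation pattern on $S$ occurs with positive probability, however large the steps are.

Assumption 4.2 is necessary, since a constant $\Psi_\nu$ violates part 1 in the first layer. The condition $L\ge2$ is also necessary (Appendix D). Chen et al. state independence of pre-activations for $l=1$ as well. Because $H^1_t(\xi)$ is linear in $\xi$, that statement needs linearly independent inputs, and in that case it follows from part 2.

**Corollary 4.5.** In the setting of Theorem 4.4, let the step size be a constant $\eta>0$. If $\|A_{t+1}-A_t\|_{L^\infty}\to0$, then $\mathring\chi_{t,i}\to0$ for all $i$. If $A_{t+1}=A_t$ a.s., then $\mathring\chi_{t,i}=0$ for all $i$.

The second statement extends the finite-time corollary of Chen et al. to our assumptions. The first permits asymptotic convergence when $\phi$ is bounded, in a mode borrowed from Pham and Nguyen (2021).

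We turn to quantitative bounds.

**Assumption 4.6.** The activation is real analytic and non-affine, with $\phi'$ and $\phi''$ bounded. The loss $\mathcal L(\cdot,y)$ is $C^2$. Assumption 4.2 holds with $\mathcal X=S$.

This includes sigmoid, tanh, SiLU, GELU and softplus. Write
$$
\theta=(W^1,\sqrt nW^2,\dots,\sqrt nW^L,a),
$$
$$
\Omega_B=\big\{\theta:\ |W^1|,|a|\le B\sqrt n,\ \ \|W^l\|\le B\text{ for }2\le l\le L\big\}.
$$
Let $\Lambda(\theta)$ be the least eigenvalue of $(\langle x^l(\xi_i),x^l(\xi_j)\rangle/n)_{i,j\in[m]}$, minimized over $l\in[L]$. *Gradient flow* means the continuous-time, full-batch version of (1). Its accumulated error is $\tau_t=\int_0^t\sum_i|\chi_{s,i}|\,ds$.

**Theorem 4.7.** Under Assumption 4.6, for every $B$ there is a constant $C$, depending only on $B$, $L$, $\phi$, the loss and the training data, such that the following hold for all $n\ge C$.

1. Run SGD with constant step size $\eta>0$, and fix $t\ge1$ with $\eta^2t\le1/C$. With probability at least $1-e^{-n}$, if $\theta_0,\dots,\theta_t\in\Omega_B$, then
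$$
\Lambda(\theta_t)\ge\exp\big(-C(1+\eta t)^2\big).
$$
2. Run gradient flow. With probability at least $1-e^{-n}$, simultaneously for all $t$ such that the trajectory lies in $\Omega_B$ on $[0,t]$,
$$
\Lambda(\theta_t)\ge\exp\big(-C(1+\tau_t+t/n)\big).
$$

The radius $B$ is arbitrary. The set $\Omega_B$ contains networks with completely collapsed features, so the conclusion is a property of the trajectory. For bounded activations and the usual losses, the restrictions on the weights and on the step size can both be removed at infinite width.

**Corollary 4.8.** Under Assumption 4.6, suppose $\phi$ is bounded and $\mathcal L'(\cdot,y)$ grows at most linearly, as for the square and logistic losses. For every $T>0$ there is $\lambda_T>0$ such that
$$
\big(\mathring K^l_t(\xi_i,\xi_j)\big)_{i,j\in[m]}\succeq\lambda_TI
$$
for every layer, batch sequence, constant step size $\eta>0$, and time $t$ with $\eta t\le T$.

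**Corollary 4.9.** Under Assumption 4.6, run gradient flow on $\mathcal R=\frac12\sum_i(f(\xi_i)-y_i)^2$. For all $B,R>0$ there are $\lambda,T,n_0>0$ such that, for $n\ge n_0$, the following holds with probability at least $1-e^{-n}$. If the trajectory lies in $\Omega_B$ on $[0,T]$ and $\tau_T\le R$, then
$$
\Lambda(\theta_t)\ge\lambda\quad\text{and}\quad\mathcal R(\theta_t)\le e^{-2\lambda t}\mathcal R(\theta_0)\qquad\text{for all }t\ge0.
$$

No smallness of $B$ or $R$ is required, and the rate does not depend on the width.

## 5 Key Techniques and Analysis

This section explains the main ideas. The proofs are in Appendices B and C.

### 5.1 Technical Challenges

1. **The full history can be degenerate.** Chen et al. argue by induction that the Gaussian variables indexed by all samples and all times are non-degenerate. In our generality this is false. If an input is orthogonal to the current batch, its first-layer feature does not move.
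2. **Fresh randomness vanishes with the step size.** The new Gaussian component in a step is no larger than the step itself. Conditioning on the past therefore gives no useful bound as $\eta\to0$.

### 5.2 Conditioning on Active Passes

The history terms in (2) and (3) involve only active passes, so we condition on these alone. The current features on all of $\mathcal X$ turn out to be affinely independent of this smaller history.

The first layer is the delicate case. A relation (4) forces $\Psi_\nu$ to be invariant along the inputs that were active in the last step. This invariance moves the relation back by one step, and the induction hypothesis then shows that $\nu$ is carried by those same inputs. Thus $\Psi_\nu$ is invariant along every direction on which it depends, so it is constant. No smoothness or genericity is needed.

### 5.3 From Volume to the Least Eigenvalue

The parameter space has dimension of order $n^2$, but the Jacobian of the update direction has nuclear norm $O(n)$. Gradient flow therefore contracts Gaussian volume by at most $e^{O(n)}$ per unit time. On the other hand, a nearly singular Gram matrix imposes a constraint on most neurons of some layer. The corresponding set has Gaussian measure at most $(C\epsilon^c)^n$, so few trajectories can reach it.

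For SGD, the update map need not be injective, because a few neurons have very large backward signals. We clip those signals and treat the excess as an external input. For a fixed input the map is injective. The input has only $O(\eta^2n)$ nonzero entries, which makes a union bound affordable.

## 6 Conclusion and Future Work

With two or more hidden layers, SGD under $\mu$P preserves the affine independence and universality of the initial first-layer features in every layer. For analytic activations, independence on the training set is quantitative and already holds at finite width.

Three questions remain. Theorem 4.7 does not cover ReLU, for which the small-ball estimate behind it fails. Its constants are not explicit in $m$ and $L$. Finally, an a priori bound on the weights and the accumulated error would make Corollary 4.9 unconditional.

## Appendix A. More Details for the $\mu$P Limit

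We use the following result, which requires no smoothness.

**Master Theorem** (Yang, 2020, Theorem 2.10 and Remark 2.12). Consider finitely many vectors built from $a_0$ and the columns of $W_0^1$ by two operations: multiplication by $W_0^l$ or $W_0^{l\top}$ with $l\ge2$, and polynomially bounded coordinatewise maps that do not depend on $n$. The coordinate average of any polynomially bounded measurable function of these vectors converges a.s. to the expectation of that function of their $Z$ variables.

Coordinatewise maps act directly on the $Z$ variables. For an initial matrix or its transpose $W$,
$$
Z^{Wx}=\widehat Z^{Wx}+\sum_p(\Gamma^+b)_pZ^{y_p}.
$$
Here the $y_p$ are the vectors previously multiplied by $W^\top$, $\Gamma^+$ is the pseudoinverse of the Gram matrix of the $Z^{y_p}$, and $b_p=\mathbb E[\widehat Z^{W^\top y_p}Z^x]$. The variables $\widehat Z^{Wx}$ are centered jointly Gaussian with covariances $\mathbb E[Z^xZ^{x'}]$. Families belonging to different matrices or orientations are independent of each other and of the initial vectors.

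Substituting (1) into the forward pass gives
$$
h^l_t(\xi)=W_0^lx^{l-1}_t(\xi)-\sum_{s<t}\sum_i\eta_s\chi_{s,i}\frac{\langle x^{l-1}_{s,i},x^{l-1}_t(\xi)\rangle}{n}\,dh^l_{s,i},\tag{5}
$$
and there is a transposed formula for $dx^l_{t,i}$. Accordingly, the coefficients in Definition 3.1 are
$$
\begin{aligned}
\alpha^l_{t;p}(\xi)&=(\Gamma^+b)_p-c_p\,\mathbb E[X^{l-1}_pX^{l-1}_t(\xi)],\\
\beta^l_{t,i;p}&=(\bar\Gamma^+\bar b)_p-\mathbf 1\{p\in P_t\}\,c_p\,\mathbb E[D^{l+1}_pD^{l+1}_{t,i}].
\end{aligned}
$$
In these formulas, $\Gamma$ and $\bar\Gamma$ are the Gram matrices of $(D^l_p)_{p\in P_t}$ and $(X^l_p)_{p\in P_{t+1}}$, while $b_p=\mathbb E[\widehat Y^{l-1}_pX^{l-1}_t(\xi)]$ and $\bar b_p=\mathbb E[\widehat H^{l+1}_pD^{l+1}_{t,i}]$.

All variables have finite moments. For $l\geq2$, the variable $H^l_t(\xi)$ is the image of $X^{l-1}_t(\xi)$ under a bounded linear map that does not depend on $\xi$. By induction on $l$, the forward variables are Lipschitz functions of $\xi$ with values in $L^2$. Kolmogorov's criterion gives continuous versions of the Gaussian fields $\widehat H^l_t$, and hence of $H^l_t$ and $X^l_t$. We use these versions.

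## Appendix B. Proof of Theorem 4.4

We prove two families of statements by induction.

- $(\mathsf F^l_t)$: if (4) is a.s. constant, then $\lambda=0$ and $\nu=0$.
- $(\mathsf B^l_t)$, for $l\ge2$: the variables $(D^l_p)_{p\in P_t}$ are linearly independent.

Let $\mathcal F^l_t$ be generated by $\widehat H^l_p$ and $\widehat Y^l_p$ for $p\in P_t$. For $l=1$, use $w_0$ in place of the forward family. For $l=L$, use $A_0$ in place of the backward family. Let $\mathcal G^l_t$ be obtained by adding $(\widehat H^l_{t,i})_{i\in I_t}$, with $\mathcal G^1_t=\mathcal F^1_t$.

By (2) and (3), the variables $H^l_p,X^l_p,Y^l_p,D^l_p$ with $p\in P_t$ are $\mathcal F^l_t$-measurable. The same holds for $w_t$ when $l=1$ and for $A_t$ when $l=L$. The variables $H^l_{t,i}$ with $i\in I_t$ are $\mathcal G^l_t$-measurable.

**Lemma B.1.**

1. If $l\geq2$ and $(\mathsf F^{l-1}_t)$ holds, then $H^l_t=G+U$, where $U$ is an $\mathcal F^l_t$-measurable continuous function. The field $G$ is Gaussian, is independent of $\mathcal F^l_t$, and has full support in $C(\mathcal X)$. Its finite-dimensional marginals are non-degenerate.
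2. If $l<L$ and $(\mathsf B^{l+1}_{t+1})$ holds, then $(Y^l_{t,i})_{i\in I_t}$ is a non-degenerate Gaussian vector conditionally on $\mathcal G^l_t$.

*Proof.* Let $G(\xi)$ be $\widehat H^l_t(\xi)$ minus its orthogonal projection onto the span of $(\widehat H^l_p)_{p\in P_t}$. This gives the decomposition and the independence. Since $\widehat H^l$ and $X^{l-1}$ have the same second moments,
$$
\operatorname{Var}\int G\,d\nu=\operatorname{dist}_{L^2}\Big(\int X^{l-1}_t\,d\nu,\ \operatorname{span}(X^{l-1}_p)_{p\in P_t}\Big)^2 .
$$
By $(\mathsf F^{l-1}_t)$, this is positive for $\nu\ne0$. The support of a centered Gaussian measure on a separable Banach space is a closed linear subspace (Bogachev, 1998, §3.6). No nonzero $\nu$ annihilates the support of $G$, so by Hahn–Banach it is all of $C(\mathcal X)$.

For the second claim, $(\widehat Y^l_p)_{p\in P_{t+1}}$ has invertible covariance and is independent of the forward Gaussian variables and of $w_0$. The sum in (3) is $\mathcal G^l_t$-measurable. ∎

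**Proof of parts 1 and 2.** The statements $(\mathsf B^l_0)$ are vacuous. For $t=0,1,2,\dots$, we carry out the following four steps.

**Step 1: features in the first layer.** We prove $(\mathsf F^1_t)$, that $w_t$ has full support, and that $\langle w_t,\xi\rangle$ has no atoms for $\xi\in\mathcal X$. Assumption 4.2 implies $0\notin\mathcal X$ and gives all three claims at $t=0$.

Let $t\ge1$ and define
$$
N(w)=\operatorname{span}\{\xi_i:i\in I_{t-1},\ \phi'(\langle w,\xi_i\rangle)\ne0\}.
$$
The update is
$$
w_t=w_{t-1}-\sum_{i\in I_{t-1}}c_{t-1,i}\,Y^1_{t-1,i}\,\phi'(\langle w_{t-1},\xi_i\rangle)\,\xi_i .
$$
By $(\mathsf B^2_t)$ and Lemma B.1, the conditional law of $w_t$ given $\mathcal G^1_{t-1}$ is Gaussian with support $w_{t-1}+N(w_{t-1})$. This support contains $w_{t-1}$, so $w_t$ inherits full support from $w_{t-1}$. Conditionally, $\langle w_t,\xi\rangle$ is either a non-degenerate Gaussian or equal to $\langle w_{t-1},\xi\rangle$. It therefore has no atoms.

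Now suppose that (4) is a.s. constant for $l=1$. Then $\Psi_\nu(w_t)$ is a.s. equal to a $\mathcal G^1_{t-1}$-measurable variable. As $\Psi_\nu$ is continuous, it is constant on $w+N(w)$ for almost every value $w$ of $w_{t-1}$, and hence for a dense set of $w$.

Choose an open interval $J$ on which $\phi'\ne0$, and fix $i\in I_{t-1}$. By continuity, $\Psi_\nu$ is constant on $w+\mathbb R\xi_i$ whenever $\langle w,\xi_i\rangle\in J$. Every line in direction $\xi_i$ contains such a point. Thus
$$
\Psi_\nu\text{ is invariant under translations in }\operatorname{span}\{\xi_i:i\in I_{t-1}\}.\tag{6}
$$

In particular, $\Psi_\nu(w_t)=\Psi_\nu(w_{t-1})$. Our relation is therefore an instance of (4) at time $t-1$, with measure
$$
\nu'=\nu+\sum_{i\in I_{t-1}}\lambda_{t-1,i}\,\delta_{\xi_i}.
$$
By $(\mathsf F^1_{t-1})$, we have $\nu'=0$ and $\lambda_p=0$ for $p\in P_{t-1}$. Hence $\nu$ is carried by $\{\xi_i:i\in I_{t-1}\}$, and $\Psi_\nu(w)$ depends only on the projection of $w$ onto their span. By (6), it is constant. Assumption 4.2 gives $\nu=0$, and then $\nu'=0$ gives $\lambda_{t-1,i}=0$ for every $i\in I_{t-1}$.

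**Step 2: features in layers $l=2,\dots,L$.** We know $(\mathsf F^{l-1}_t)$, so Lemma B.1 applies and shows that $H^l_t$ has full support.

Suppose (4) is a.s. constant. After conditioning on $\mathcal F^l_t$, full support of $G$ shows that the continuous functional $g\mapsto\int\phi(g)\,d\nu$ is constant on $C(\mathcal X)$. Choose $z_0,z_1$ with $\phi(z_0)\ne\phi(z_1)$. For closed $E\subseteq\mathcal X$, the function $z_0+(z_1-z_0)\mathbf 1_E$ is a bounded pointwise limit of continuous functions. Comparing it with $g\equiv z_0$ gives
$$
(\phi(z_1)-\phi(z_0))\,\nu(E)=0.
$$
Hence $\nu=0$. If $t\geq1$, the remaining relation is an instance of (4) at time $t-1$, so $\lambda=0$.

**Step 3: gradients in the last layer.** We first check that $\mathbb P(A_t\ne0)>0$. If $P_t$ is empty, then $A_t=A_0$. Otherwise, let $s<t$ be the last time with $I_s\ne\emptyset$. Then $A_t=A_s-\sum_{i\in I_s}c_{s,i}\phi(H^L_{s,i})$, which by Lemma B.1 is not constant conditionally on $\mathcal F^L_s$.

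Suppose $\sum_{p\in P_{t+1}}\lambda_pD^L_p=0$. Then
$$
A_t\sum_{i\in I_t}\lambda_{t,i}\,\phi'(H^L_{t,i})
$$
is a.s. equal to an $\mathcal F^L_t$-measurable variable. Condition on $\mathcal F^L_t$ and restrict to $A_t\ne0$. Lemma B.1 shows that $\sum_i\lambda_{t,i}\phi'(z_i)$ is constant for Lebesgue-almost every $z$. Since $\phi$ is Lipschitz and not affine, $\phi'$ is not almost everywhere constant. Fubini's theorem gives $\lambda_{t,i}=0$ for all $i\in I_t$. Together with $(\mathsf B^L_t)$, this proves $(\mathsf B^L_{t+1})$.

**Step 4: gradients in layers $l=L-1,\dots,2$.** Suppose $\sum_{p\in P_{t+1}}\lambda_pD^l_p=0$, and condition on $\mathcal G^l_t$. We know $(\mathsf B^{l+1}_{t+1})$, so by Lemma B.1 the coefficient $\lambda_{t,i}\phi'(H^l_{t,i})$ of each $Y^l_{t,i}$ vanishes a.s. Step 2 gives $\mathbb P(H^l_{t,i}\in J)>0$, so $\lambda_{t,i}=0$. Together with $(\mathsf B^l_t)$, this proves $(\mathsf B^l_{t+1})$.

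This completes the induction. If $\nu$ annihilates every readout, then $\int X^l_t\,d\nu=0$ in $L^2$, so $\nu=0$. Hahn–Banach gives the density assertion. ∎

**Proof of part 3.** We prove slightly more, for use in Corollary 4.8. Train the finite network with step sizes $\eta_s^{(k)}$ that tend to $\eta_s$ as $k\to\infty$. Write $v\approx\tilde v$ if, almost surely,
$$
\lim_k\limsup_n|v-\tilde v|/\sqrt n=0.
$$

Build auxiliary vectors $\tilde v$ from the same initial weights as follows. Unroll (1) as in (5), keep only the active passes, and replace each scalar $\eta_s\chi_{s,i}$ and each normalized inner product by its value in Definition 3.1. At time $t$, add forward passes on any finite subset of $\mathcal X$. The Master Theorem applies to these vectors, and their $Z$ variables are those of Definition 3.1.

We show $v\approx\tilde v$ in the order of computation. Almost surely $\theta_0\in\Omega_{3\sqrt d}$ for large $n$. By (1), all weights up to time $t$ then lie in a fixed $\Omega_B$, and all forward and backward vectors are $O(\sqrt n)$.

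Multiplication by an initial matrix and application of $\phi$ preserve $\approx$. The induction hypothesis and the Master Theorem give convergence of the inner products and outputs. Continuity of $\mathcal L'$ then gives convergence of the error signals. In particular, the omitted passes contribute terms that are $\approx0$.

The only remaining operation is $dh=dx\odot\phi'(h)$. Since $\phi'$ is bounded, we may replace $dx$ by $\widetilde{dx}$. Put $\omega_\delta(z)=\sup_{|z'-z|<\delta}|\phi'(z')-\phi'(z)|$. Splitting the coordinates according to whether $|h_j-\tilde h_j|<\delta$, and using Cauchy–Schwarz on the others, gives
$$
\frac1n\big|\widetilde{dx}\odot(\phi'(h)-\phi'(\tilde h))\big|^2
\le\frac1n\sum_j\widetilde{dx}_j^{\,2}\,\omega_\delta(\tilde h_j)^2
+4\sup|\phi'|^2\Big(\frac1n\sum_j\widetilde{dx}_j^{\,4}\Big)^{1/2}\frac{|h-\tilde h|}{\delta\sqrt n}.
$$
The last term vanishes in the limit, and the first tends to $\mathbb E[Y^2\omega_\delta(H)^2]$. By Step 1 and Lemma B.1, $H$ has no atoms, so it is a.s. a continuity point of $\phi'$. Dominated convergence as $\delta\to0$ finishes the induction.

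Taking $\eta_s^{(k)}=\eta_s$ proves part 3. General sequences then show that $\mathring K^l_t(\xi,\zeta)$ is continuous in the step sizes. ∎

**Proof of Corollary 4.5.** We have $A_{t+1}-A_t=-\eta\sum_i\mathring\chi_{t,i}\phi(H^L_{t,i})$, and $(H^L_{t,i})_i$ has full support in $\mathbb R^m$. Evaluate the sum at the points of $\{z_0,z_1\}^m$, where $\phi(z_0)\neq\phi(z_1)$. This gives
$$
\|A_{t+1}-A_t\|_{L^\infty}\ge\frac\eta2\,|\phi(z_1)-\phi(z_0)|\sum_i|\mathring\chi_{t,i}|,
$$
which implies both statements. ∎

## Appendix C. Proof of Theorem 4.7

Constants $c,C>0$ may change from line to line and depend only on the quantities listed in the theorem. The law of $\theta_0$ is the standard Gaussian measure $\gamma$. With $F_i=nf(\xi_i)$, the update (1) is
$$
\theta_{t+1}=\theta_t-\eta\sum_i\chi_{t,i}\nabla F_i(\theta_t),
$$
where
$$
\nabla F_i=\Big(dh^1_i\,\xi_i^\top,\ \big(dh^l_i(x^{l-1}_i)^\top/\sqrt n\big)_{l=2}^L,\ x^L_i\Big).\tag{7}
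$$

Write $\partial$ for the Jacobian in $\theta$. The set $\Omega_{B+1}$ is convex and contains the Euclidean $\sqrt n$-neighborhood of $\Omega_B$. On it, induction over the layers gives
$$
|h^l_i|,|x^l_i|,|dx^l_i|,|dh^l_i|,|\nabla F_i|\le C\sqrt n,\qquad \|\partial h^l_i\|,\|\partial x^l_i\|\le C.\tag{8}
$$
It follows that $|\chi_i|\le C$ and $|\nabla\chi_i|\le C/\sqrt n$ there.

Let $\sigma_l$ be the least singular value of $n^{-1/2}[x^l_1,\dots,x^l_m]$, and put $\sigma=\min_l\sigma_l=\Lambda^{1/2}$. By (8), $\sigma$ is $(C/\sqrt n)$-Lipschitz on $\Omega_{B+1}$.

**Lemma C.1 (Small-ball estimate).** For $n\ge C$ and $\epsilon>0$,
$$
\gamma(\Omega_{B+1}\cap\{\sigma\le\epsilon\})\le(C\epsilon^c)^n .
$$

*Proof.* We may assume $\epsilon\leq1$. We use the classical sublevel estimate: if $k\geq1$ and $|g^{(k)}|\ge1$ on an interval, then $\{|g|\le\epsilon\}$ has length at most $C_k\epsilon^{1/k}$ there (see Carbery et al., 1999).

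Let $g(p,z)$ be analytic, with $p$ in a compact set and $g(p,\cdot)\not\equiv0$ for every $p$. Near each $(p,z)$, some directional derivative in $z$, possibly of order zero, is bounded away from zero. Applying the sublevel estimate on lines and taking a finite cover gives, for each $r$,
$$
\sup_p\operatorname{Leb}\{|z|\le r:|g(p,z)|\le\epsilon\}\le C_r\epsilon^{c_r}.\tag{9}
$$

Fix a unit vector $v\in\mathbb R^m$ and a layer $l$. Let $u_j$ be the $j$th row of $W^1$ if $l=1$, and the $j$th row of $[h^l_1,\dots,h^l_m]$ otherwise. Put $q_j=\sum_iv_i(x^l_i)_j$. Under $\gamma$, the $u_j$ are independent conditionally on the lower layers. We claim that, on $\{\sigma_{l-1}\ge\kappa\}$ with $\kappa\le1$ and $\sigma_0:=1$,
$$
\mathbb P(|u_j|\le r,\ |q_j|\le\epsilon\mid\text{lower layers})\le C\epsilon^c/\kappa.\tag{10}
$$

For $l=1$, apply (9) to $g(v,w)=\sum_iv_i\phi(\langle w,\xi_i\rangle)$, which is not identically zero by Assumption 4.2. For $l\ge2$, the row $u_j$ is Gaussian with covariance at least $\kappa^2I$. Choose $i$ with $|v_i|\ge m^{-1/2}$ and condition on the other coordinates. The density of coordinate $i$ is at most $1/\kappa$, so (9) with $g(p,z)=\phi(z)-p$ proves (10).

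Suppose $\theta\in\Omega_{B+1}$ and $\sigma_l\le\epsilon$. By (8), some $v$ in a fixed $\epsilon$-net of the unit sphere satisfies $\sum_jq_j^2\le C\epsilon^2n$. Also $\sum_j|u_j|^2\le Cn$. Hence, for a fixed large $r$, at least half of the rows satisfy both $|u_j|\le r$ and $|q_j|\le C\epsilon$. A union bound over $v$ and over these rows gives
$$
\gamma(\Omega_{B+1}\cap\{\sigma_{l-1}\ge\kappa,\ \sigma_l\le\epsilon\})\le(3/\epsilon)^m\,2^n\,(C\epsilon^{c_0}/\kappa)^{n/2}
$$
for a fixed $c_0\in(0,1]$.

Set $\epsilon_L=\epsilon$ and $\epsilon_{l-1}=\epsilon_l^{c_0/2}$. If $\sigma\le\epsilon$, there is a first $l\geq1$ with $\sigma_l\le\epsilon_l$. For $n\ge8m/c_0$, the last display bounds the measure of this event by $(C\epsilon_l^{c_0/8})^n$. Summing over $l$ proves the lemma. ∎

We next define the clipped update. Let $\psi$ be a $C^1$ function equal to the identity on $[-M,M]$, with $|\psi|\le2M$ and $|\psi'|\le1$. For $e=(e^l_i)\in\mathbb R^{Lmn}$, put
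$$
\overline{dx}^L_i=a,\qquad
\overline{dh}^l_i=\psi(\overline{dx}^l_i)\odot\phi'(h^l_i)+e^l_i,\qquad
\overline{dx}^{l-1}_i=W^{l\top}\overline{dh}^l_i .
$$
Let $Q_i(\theta,e)$ be (7) with $\overline{dh}$ in place of $dh$, and define
$$
V_{s,e}(\theta)=\sum_{i\in\mathcal B_s}\mathcal L'(f(\xi_i),y_i)\,Q_i(\theta,e),\qquad \Phi_{s,e}(\theta)=\theta-\eta V_{s,e}(\theta).
$$

The true SGD step from $\theta\in\Omega_B$ equals $\Phi_{s,e}(\theta)$ for
$$
e^l_i=(dx^l_i-\psi(dx^l_i))\odot\phi'(h^l_i).\tag{11}
$$
By (8), this $e$ has norm at most $C_0\sqrt n$ and has at most $C_0n/M^2$ nonzero entries. The constant $C_0$ does not depend on $M$.

**Lemma C.2 (Volume contraction).** There is $c_1>0$ such that the following holds for $\eta\le c_1$, $M=c_1/\eta$ and $|e|\le C_0\sqrt n$. On $\Omega_{B+1}$, the map $\Phi_{s,e}$ is $3/2$-Lipschitz in $\theta$ and $1/2$-Lipschitz in $e$. For every Borel set $E$,
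$$
\gamma(\Omega_{B+1}\cap\Phi_{s,e}^{-1}E)\le e^{C\eta n}\gamma(E).
$$

*Proof.* The constants in this proof do not depend on $M$. Since $|\psi(z)|\le|z|$, the clipped backward vectors have norm $O(\sqrt n)$. They are $C$-Lipschitz in $e$, and so is $V_{s,e}$. Differentiation in $\theta$ gives
$$
\partial\overline{dh}^l=\operatorname{diag}\big(\psi'(\overline{dx}^l)\phi'(h^l)\big)\,\partial\overline{dx}^l
+\operatorname{diag}\big(\psi(\overline{dx}^l)\phi''(h^l)\big)\,\partial h^l .
$$
The second term has operator norm at most $CM$ and Frobenius norm at most $C\sqrt n$. Also, $\partial\overline{dx}^{l-1}$ is $W^{l\top}\partial\overline{dh}^l$ plus a map of rank at most $n$ and norm at most $C$. Downward induction on $l$, together with (7) and (8), gives
$$
\|\partial Q_i\|\le C(1+M),\qquad|\partial Q_i|\le C\sqrt n .
$$
The vector $Q_i$ is a function of $O(n)$ forward and backward coordinates, so $\partial Q_i$ has rank $O(n)$. Consequently,
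$$
\|\partial Q_i\|_{\rm nuc}\le Cn.\tag{12}
$$
Differentiating the error signals adds at most $m$ rank-one terms of bounded norm. Thus $\|\partial V_{s,e}\|\le C(1+M)$ and $\|\partial V_{s,e}\|_{\rm nuc}\le Cn$.

For small $c_1$, we obtain $\eta\|\partial V_{s,e}\|\le1/2$ and both Lipschitz bounds. By convexity, $\Phi_{s,e}$ is injective on $\Omega_{B+1}$. The power series of the logarithm gives
$$
\log\det\partial\Phi_{s,e}\ge-2\eta\|\partial V_{s,e}\|_{\rm nuc}\ge-C\eta n .
$$
Finally,
$$
\langle\theta,Q_i\rangle=\sum_l\langle\overline{dh}^l_i,h^l_i\rangle+\langle a,x^L_i\rangle=O(n),\tag{13}
$$
so $|\Phi_{s,e}(\theta)|^2-|\theta|^2\le C\eta n$. The change-of-variables formula for the Gaussian density proves the lemma. ∎

**Proof of Theorem 4.7, part 1.** Since $t\ge1$, the hypothesis lets us assume that $\eta$ is as small as needed. Fix $\epsilon\in(0,1)$ and put $\delta=2^{-t}\epsilon$.

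Each vector (11) has norm at most $C_0\sqrt n$ and at most $C\eta^2n$ nonzero entries. Choosing a support and then a net in the corresponding ball gives a deterministic $\delta\sqrt n$-net $\mathcal N$ of such vectors, with
$$
\log\#\mathcal N\le C\eta^2n\log\frac{C}{\eta\delta}.
$$

Suppose $\theta_0,\dots,\theta_t\in\Omega_B$ and $\sigma(\theta_t)\le\epsilon$. Round the vector (11) of step $s$ to $\bar e_s\in\mathcal N$. Define $\bar\theta_0=\theta_0$ and $\bar\theta_{s+1}=\Phi_{s,\bar e_s}(\bar\theta_s)$. Lemma C.2 gives, inductively for $s\leq t$,
$$
|\bar\theta_s-\theta_s|\le2^s\delta\sqrt n\le\epsilon\sqrt n,\qquad\bar\theta_s\in\Omega_{B+1}.
$$
In particular, $\sigma(\bar\theta_t)\le C\epsilon$.

Now fix a sequence in $\mathcal N^t$. Apply Lemma C.2 $t$ times and then Lemma C.1. The initial points whose rounded trajectory stays in $\Omega_{B+1}$ and ends in $\{\sigma\le C\epsilon\}$ have measure at most $e^{C\eta tn}(C\epsilon^c)^n$. A union bound over $\mathcal N^t$ bounds the probability of the original event by
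$$
\exp\Big(n\Big[C\eta^2t\Big(t+\log\frac C\eta+\log\frac1\epsilon\Big)+C\eta t+C-c\log\frac1\epsilon\Big]\Big).
$$
The quantity $\eta\log(C/\eta)$ is bounded. Thus, when $C\eta^2t\le c/2$, the bracket is at most
$$
C(1+\eta t)^2-\frac c2\log\frac1\epsilon.
$$
Choose $\log(1/\epsilon)=C'(1+\eta t)^2$ with $C'$ large enough to make this at most $-1$. Since $\Lambda=\sigma^2$, part 1 follows. ∎

**Proof of Theorem 4.7, part 2.** Gradient flow is $\dot\theta=-V$, where $V=\sum_i\chi_i\nabla F_i$. The proofs of (12) and (13) remain valid with $\psi$ equal to the identity and $e=0$. On $\Omega_B$ they give
$$
|\operatorname{div}V|+|\langle\theta,V\rangle|\le C\Big(1+n\sum_i|\chi_i|\Big).
$$

Fix a time $t$, an integer $j\geq1$ and a Borel set $E$. The flow is injective wherever it is defined. Liouville's formula therefore gives
$$
\mathbb P\big(\theta_s\in\Omega_B\text{ for }s\le t,\ \ \tau_t+t/n\le j,\ \ \theta_t\in E\big)\le e^{Cnj}\gamma(E).\tag{14}
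$$

Put $\epsilon_j=e^{-C'j}$. Suppose that the trajectory lies in $\Omega_B$ up to a time $t$ with $\tau_t+t/n\le j$ and $\sigma(\theta_t)\le\epsilon_j$. By (8), $\sigma(\theta_s)$ is $C$-Lipschitz in $s$. Hence $\sigma\le C\epsilon_j$ at the last point of the grid $\epsilon_j\mathbb Z\cap[0,nj]$ not exceeding $t$. By (14) and Lemma C.1, this has probability at most
$$
(1+nj/\epsilon_j)\,e^{Cnj}\,(C\epsilon_j^c)^n\le e^{-2nj}
$$
for large $n$ and $C'$. The sum over $j\ge1$ is at most $e^{-n}$. Outside the union of these events, take $j=1+\lfloor\tau_t+t/n\rfloor$ to obtain the claim. ∎

**Proof of Corollary 4.8.** Work on the event $\theta_0\in\Omega_{3\sqrt d}$, whose probability tends to one. Put $r_t=\eta\sum_{s<t}\sum_i|\chi_{s,i}|$. Boundedness of $\phi$ gives
$$
|f_t(\xi_i)|\le C|a_t|/\sqrt n\le C(1+r_t).
$$
By the growth condition on $\mathcal L'$, we have $1+r_{t+1}\le(1+C\eta)(1+r_t)$. Hence $1+r_t\le e^{CT}$ whenever $\eta t\leq T$.

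The norm of $dh^l$ is controlled by the weights above layer $l$. Applying (1) from the top layer downward shows that $\theta_t\in\Omega_B$ for $\eta t\le T$, with $B$ independent of $n$, $\eta$ and the batches.

Let $C$ be the constant of Theorem 4.7 for this $B$, and put $\eta_0=1/(CT)$. For $\eta\le\eta_0$ and $t\ge1$, Theorems 4.7 and 4.4(3) give the lower bound $e^{-C(1+T)^2}$.

If $\eta\ge\eta_0$ and $t\ge1$, then $\eta\in[\eta_0,T]$, and there are finitely many possible times and batch sequences. For each of them, the least eigenvalue is positive by Theorem 4.4 and continuous in $\eta$ by Appendix B. Compactness gives a positive minimum. The case $t=0$ is covered by Theorem 4.4. ∎

**Proof of Corollary 4.9.** Work on the event of Theorem 4.7(2), put $4\lambda=e^{-C(2+R)}$, and take $n\ge\max(C,T)$. Then $\sigma\ge2\sqrt\lambda$ on $[0,T]$. The output block of the gradient gives
$$
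-\dot{\mathcal R}=|\dot\theta|^2/n\ge2\sigma^2\mathcal R.\tag{15}
$$
Since $\mathcal R$ is bounded on $\Omega_B$, we have $\mathcal R(\theta_T)\le Ce^{-8\lambda T}$.

While $\sigma\ge\sqrt\lambda$ after time $T$, (15) implies $|\dot\theta|/\sqrt n\le-\dot{\mathcal R}/\sqrt{2\lambda\mathcal R}$, unless the loss is zero and the flow is stationary. Integration gives
$$
|\theta_t-\theta_T|/\sqrt n\le\sqrt{2\mathcal R(\theta_T)/\lambda}.
$$
Choose $T$, independently of $n$, so large that this displacement keeps $\theta_t$ in $\Omega_{B+1}$ and changes $\sigma$ by less than $\sqrt\lambda$. Then $\sigma$ never falls to $\sqrt\lambda$. Both conclusions follow from (15). ∎

## Appendix D. Scope of the Assumptions

**Proposition D.1.** Under Assumption 4.1, each case of Remark 4.3 satisfies Assumption 4.2.

*Proof.* These are standard arguments about ridge functions. Suppose $\Psi_\nu$ is constant.

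In case 1, list the points as $\zeta_1,\dots,\zeta_k$ and suppose $\nu(\{\zeta_1\})\ne0$. Choose $u_1,\dots,u_k$ with $\langle u_j,\zeta_1\rangle=1$ for all $j$ and $\langle u_j,\zeta_j\rangle=0$ for $j\ge2$. Applying $\partial_{u_1}\cdots\partial_{u_k}$ to $\Psi_\nu$ in the sense of distributions gives $\phi^{(k)}=0$. Thus $\phi$ is a Lipschitz polynomial, hence affine, a contradiction.

In case 2, the bounded function $g=\phi(\cdot+b)-\phi$ is nonconstant for some $b$. Otherwise $\phi-\phi(0)$ would be continuous and additive, hence linear. Shifting the last coordinate of $w$ by $b$ gives $\int g(\langle w,\xi\rangle)\,d\nu=0$ for all $w$. For continuous non-polynomial $g$, the functions $z\mapsto g(\langle u,z\rangle+v)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). Hence $\nu=0$.

In case 3, choose $u$ so that the numbers $|\langle u,\xi_i\rangle|$ are nonzero and distinct. The GOOD property includes the requirement that $s\mapsto\sum_i\nu_i\phi(b_is)$ is nonconstant when the $|b_i|$ are distinct and some $\nu_ib_i\ne0$. Applied to $\Psi_\nu(su)$, it gives $\nu=0$. ∎

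**Proposition D.2.** Theorem 4.4 fails for ReLU networks with one hidden layer.

*Proof.* Take $d=m=1$, $\xi_1=1$, and the loss $\frac12(f-y)^2$. Put
$$
\kappa=\mathbb E\big[(w_0-A_0)_+^2\,\mathbf 1\{w_0>0\}\big]>0,\qquad\eta=2/\kappa,\qquad y=-\kappa/2 .
$$
Neurons with $w<0$ do not move. Since $\mathring f_0=0$, we have $c_0=1$. The first step therefore sends a neuron with $w_0>0$ to $(w_1,A_1)=(w_0-A_0,\ A_0-w_0)$. Hence $\mathring f_1=-\kappa$ and $c_1=-1$. Every neuron with $w_1>0$ then moves to $w_2=w_1+A_1=0$. Thus $X^1_2(\xi_1)=0$ almost surely, although Assumptions 4.1 and 4.2 hold. ∎
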